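# ONE UNIT OF INFEASIBILITY SUFFICES IN TOTALLY UNIMODULAR BINARY GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which constraint systems let a bit-flip search travel between feasible decisions while exceeding each constraint by at most one. The analysis of Decentralized Local Search assumes that every agent can improve in this way. We prove that this assumption holds for all cost functions whenever the constraint matrices are totally unimodular and the right-hand sides are integer. Indeed, any two feasible decisions are then joined by a shortest bit-flip path with this property. The reason is a Steinitz lemma with constant one: every zero-sum sequence of signed columns of a totally unimodular matrix can be reordered, in polynomial time, so that all partial sums have entries in $\{-1,0,1\}$. If one arbitrary budget constraint is added, some shortest path respects the budget exactly and exceeds each other constraint by at most two. The proof uses Seymour's decomposition of regular matroids.

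## 1 INTRODUCTION

Agents that assign tasks, choose routes or cover intervals make binary decisions under linear constraints. A search that flips one bit at a time must often pass through infeasible decisions. Under an exact cardinality constraint, for example, no single flip preserves feasibility.

Decentralized Local Search (DLS; Anonymous, 2026) handles this with a filter taken from Bertsimas et al. (2013), which admits candidates that exceed each constraint by at most one. The analysis of DLS assumes *admissible-path reachability*: an agent that is not best responding can reach a better decision through such candidates. For a cardinality constraint this is immediate. We ask whether it holds for all totally unimodular (TU) constraints, the standard class of well-behaved integer programs.

Two difficulties arise. The first is geometric. Integrality of a TU polytope gives feasible moves along circuits, but a circuit can involve every variable. Integrality does not say in which order to flip these variables, and general rearrangement theorems give errors that grow with the dimension.

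The second is structural. TU matrices are assembled from simple pieces, and ordering each piece well is not enough. A half-finished piece disturbs its neighbors, and these disturbances can add up along a chain of pieces. We find an invariant that prevents any accumulation. Our contributions are as follows.

**A Steinitz lemma with constant one.** Zero-sum sequences of signed columns of a TU matrix can be ordered with all partial sums in $\{-1,0,1\}^m$ (Theorem 1). The bound is optimal, and the order can be computed in polynomial time.

**Shortest admissible paths.** Any two feasible points of a TU system with integer right-hand side are joined by a shortest path that exceeds each constraint by at most one. With one additional arbitrary budget row, excess two suffices and the budget is never exceeded (Theorem 2).

**Reachability in games.** Under these TU constraints, admissible-path reachability holds for arbitrary costs. Every best response is one admissible path away, so the unit-violation filter creates no spurious equilibria (Corollary 1).

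## 2 RELATED WORK

**Local search and reconfiguration.** Bertsimas et al. (2013) prove an approximation guarantee for their search on set packing. We use the game model and the reachability condition of Anonymous (2026), but none of its convergence results. Kimura & Suzuki (2019) and Shigenobu & Kamiyama (2024) study connectivity of integer linear systems when no violation is allowed. A relaxation by one unit also appears in the sampling of contingency tables (Bunea & Besag, 2000).

**Rearranging vectors.** A zero-sum sequence in the unit ball of an $m$-dimensional norm can be ordered with partial sums of norm at most $m$ (Grinberg & Sevastyanov, 1980). Eisenbrand & Weismantel (2020) apply this to integer programming. The optimal Euclidean bound has order $\sqrt m$ (OpenAI, 2026).

For TU matrices, classical results control a single signed sum or rounding (Ghouila-Houri, 1962; Doerr, 2004). Controlling all partial sums usually goes through prefix discrepancy; see Bansal & Nikolov (2026). Combining Banaszczyk (2012) with the factorization bound of Matoušek et al. (2020) gives $O(\log m\sqrt{\log(mn)})$ for $n$ signed columns of a TU matrix. We know of no earlier dimension-free bound. Prefix discrepancy cannot supply one, because for interval matrices it includes the discrepancy of planar quadrants, which can be $\Omega(\log n)$ (Beck, 1981).

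**Decomposition.** Our main tool is the theorem of Seymour (1980). The graphic case of our argument is the familiar walk along a path. Rooted and star-shaped forms of Seymour's decomposition were used by Dinitz & Kortsarz (2014) and Aprile & Fiorini (2022). For the budget row we use the gasoline lemma, as Berger et al. (2011) do for budgeted matchings.

## 3 TOTALLY UNIMODULAR BINARY GAMES

Agent $i$ minimizes a cost $c_i(\mathbf x_i,\mathbf x_{-i})$ over
$$\mathcal X_i=\{\mathbf x_i\in\{0,1\}^{K_i}:\mathbf A_i\mathbf x_i\le \mathbf b_i\},$$
where $\mathbf A_i$ and $\mathbf b_i$ are integer. A matrix is TU if all its square subdeterminants lie in $\{0,\pm1\}$. The game is *$\delta$-near-potential* if some function $\Phi$ matches the cost change of every unilateral deviation to within $\delta$ (Candogan et al., 2013).

A *path* is a sequence of integer points in which consecutive points are at $\ell_1$ distance one. A path from $\mathbf x$ to $\mathbf y$ is *shortest* if it has $\|\mathbf y-\mathbf x\|_1$ steps. A shortest path between binary points stays binary. A binary path between points of $\mathcal X_i$ is *admissible* if all its points satisfy $\mathbf A_i\mathbf z\le\mathbf b_i+\mathbf 1$.

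**Definition 1** (Admissible-path reachability; Anonymous, 2026, Assumption 1). *A game has this property with bound $L_{\max}$ if, for every $i$ and $\mathbf x_{-i}$, every feasible decision that is not a best response starts an admissible path of at most $L_{\max}$ steps to a decision of lower cost.*

## 4 ORDERING BIT FLIPS

Each flip adds a signed column of $\mathbf A$ to the constraint values. We append signed unit vectors, called *slack terms*, to make the total change zero. It then suffices to order a zero-sum sequence.

The ordering is recursive. We decompose the system into a simple *center* and pieces attached to it along lines or planes. All flips within one piece are first treated as a single step of the center. Before that step is expanded, the center certifies a segment or triangle of safe positions. The piece must then keep its effect on all outside coordinates within the certified set.

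**Algorithm 1: Shortest admissible path from $\mathbf x$ to $\mathbf y$**

1. List the signed columns of the required flips and the slack terms.
2. Partition the list into minimal zero-sum sequences.
3. In each, fix a first term and order the rest as follows.
   - Find a center and its attached pieces (Lemma 3).
   - Replace the terms in each piece by their sum, and order the center (Lemma 4).
   - Expand each sum recursively (Proposition 1).
4. Concatenate the orders and discard the slack terms.

## 5 REACHABILITY ANALYSIS

All proofs are in Appendix A.

**Theorem 1** (Steinitz lemma for TU matrices). *Let $\mathbf A$ be TU with $m$ rows. Let $a_1,\dots,a_n$ be columns of $\mathbf A$ or their negatives, with repetitions allowed, and suppose $\sum_j a_j=0$. There is a permutation $\sigma$ such that*
$$a_{\sigma(1)}+\dots+a_{\sigma(k)}\in\{-1,0,1\}^m\qquad\text{for all }k.$$
*The first term may be prescribed, and $\sigma$ can be found in polynomial time.*

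**Theorem 2** (Shortest paths with bounded excess). *Let $\mathbf A$ be TU with $K$ columns, and let $\mathbf x,\mathbf y\in\mathbb Z^K$. Minima and maxima of vectors are taken coordinatewise.*

*(a) Some shortest path from $\mathbf x$ to $\mathbf y$ satisfies, at every point $\mathbf z$,*
$$\min(\mathbf{Ax},\mathbf{Ay})-\mathbf 1\le\mathbf{Az}\le\max(\mathbf{Ax},\mathbf{Ay})+\mathbf 1. \tag{1}$$

*(b) For every $\boldsymbol\omega\in\mathbb R^K$, some shortest path satisfies (1) with $2\cdot\mathbf 1$ in place of $\mathbf 1$, and also $\boldsymbol\omega^\top\mathbf z\le\max(\boldsymbol\omega^\top\mathbf x,\boldsymbol\omega^\top\mathbf y)$ at every point.*

**Corollary 1** (Reachability in games). *Suppose every $\mathbf A_i$ is TU.*

*(a) For arbitrary costs, every feasible decision is joined to every best response by an admissible path of at most $K_i$ steps. Thus Definition 1 holds with $L_{\max}=\max_iK_i$. The profiles with no improving admissible path are exactly the pure Nash equilibria.*

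*(b) If each $c_i$ is affine in $\mathbf x_i$, Definition 1 also holds with $L_{\max}=1+\max_i\operatorname{rank}\mathbf A_i$.*

*(c) In a $\delta$-near-potential game, consider unilateral moves along admissible paths, each lowering the mover's cost by more than $\delta$. Every maximal sequence of such moves is finite and ends at a $\delta$-approximate Nash equilibrium.*

These results concern the existence and construction of paths. They do not bound the time that the randomized search of DLS needs to find one.

## 6 EXAMPLES

**One unit is necessary.** Under $x_1+x_2=1$, written as two inequalities, every path from $(1,0)$ to $(0,1)$ exceeds a constraint by one.

**Small entries are not enough.** Take a Hadamard matrix of order $K\ge4$ whose first row is all ones, and let $\mathbf A$ consist of its other rows. The binary solutions of $\mathbf{Az}=\mathbf 0$ are $\mathbf 0$ and $\mathbf 1$. Every binary path between them contains a point with $K/2$ ones. There $\|\mathbf{Az}\|_2^2=K^2/4$, so some equation is violated by more than $\sqrt K/2$. This is the classical Hadamard obstruction. It shows that Definition 1 can fail already for four variables with coefficients $\pm1$.

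**Two budgets cannot both be respected.** Under $q(x_1-x_2)\le0$ and $q(x_2-x_1)\le0$ with $q>0$, every path from $(0,0)$ to $(1,1)$ exceeds one budget by $q$.

## 7 CONCLUSION

For TU constraints, admissible-path reachability is a theorem, and it follows from a Steinitz lemma with optimal constant. We do not know whether the excess two in Theorem 2(b) can be lowered to one. We also leave open whether bounded subdeterminants imply a dimension-free bound.

## A PROOFS AND ANALYSIS

### A.1 PRELIMINARIES

A *unimodular system* in a real vector space $V$ is a finite spanning set $U=-U$, containing $0$, such that every element of $U$ is an integer combination of each basis $B\subseteq U$. If $\mathbf A$ is TU, the signed columns of $[\mathbf A\ \mathbf I]$ together with $0$ form such a system. We write $\|z\|_B$ for the largest absolute coordinate of $z$ in the basis $B$. For $D\subseteq B$, we write $P_D$ for the coordinate projection onto $\operatorname{span}D$.

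Basis exchange shows that elements of $U$ have coordinates in $\{0,\pm1\}$. Hence the coefficients of a minimal dependence have equal magnitude. The elements of $U$ in a subspace that they span again form a unimodular system. A line contains at most one pair $\pm t$ of nonzero elements. A plane contains at most three pairs, and three pairs have the form $\pm t,\pm t',\pm(t+t')$.

An *interface* is the zero subspace, a line containing one pair, or a plane containing three pairs. Enlarging $U$ to another unimodular system cannot add elements to an interface. A *cell* is a set of two or three points whose pairwise differences are nonzero elements of $U$. A cell containing $0$ spans an interface of dimension one or two, respectively.

Let $M(U)$ be the simple regular matroid on the nonzero pairs of $U$. We use the following standard results (Seymour, 1980; Schrijver, 1986, Chapters 19–21; Oxley, 2011).

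- **(C1)** Every regular matroid is represented by vectors of a unimodular system. Every isomorphism $M(U)\to M(U')$ is induced by a linear isomorphism taking $U$ to $U'$.
- **(C2)** A regular matroid that is not graphic, cographic or $R_{10}$ is a 1-, 2- or 3-sum of two regular matroids. The summands share a set $\Theta$ that is empty, one element, or a triangle, and contains no cocircuit of either summand. Each summand has at least one, two or four elements outside $\Theta$, respectively. The sum is their parallel connection across $\Theta$, with $\Theta$ deleted.
- **(C3)** $R_{10}$ is represented over $\mathbb F_2$ by the ten vectors of length five and weight three. Deleting any element leaves a graphic matroid.

In the cographic case, (C1) identifies $V$ with the real edge chains of a connected graph $G$, modulo coboundaries. The nonzero elements of $U$ are the classes $[e]$ of oriented edges. Bases are complements of spanning trees, and minimal dependences are oriented bonds. An interface plane is thus a three-edge bond. It *sits at* a vertex of degree three if the bond consists of the edges at that vertex.

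### A.2 INTERMEDIATE RESULTS

**Lemma 1** (Interfaces).

*(a) If $W$ is an interface and $S$ is spanned by elements of $U$, then $S\cap W$ is spanned by elements of $U$.*

*(b) Let $U_1,U_2$ be unimodular systems in subspaces $V_1,V_2$ of a common space. Suppose $W=V_1\cap V_2$ is an interface of both, and $U_1\cap W=U_2\cap W$. Then $U_1\cup U_2$ is a unimodular system in $V_1+V_2$.*

*Proof.* (a) We may assume that $W$ is a plane and $S\cap W$ is a line. Extend a basis of $S$ within $U$ to a basis of $V$. Some coordinate functional $\varphi$ vanishes on $S$ but not on $W$. Its values on $t,t',t+t'$ lie in $\{0,\pm1\}$, so one of them is zero. That element spans $W\cap\ker\varphi=W\cap S$.

(b) Write a basis as a disjoint union $B_1\cup B_2$ with $B_i\subseteq U_i$. Then $V_1=\operatorname{span}B_1\oplus(W\cap\operatorname{span}B_2)$. By (a), the second summand has a basis $D\subseteq U_2\cap W\subseteq U_1$. Elements of $U_1$ are integer combinations of $B_1\cup D$, and elements of $D$ are integer combinations of $B_2$. The argument for $U_2$ is symmetric. □

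We say that $U$ *splits* if it can be enlarged to a unimodular system in $V$ that is covered by two proper subspaces, each spanned by elements of the system, whose intersection is an interface.

**Lemma 2** (Splitting). *If $U$ is not graphic, cographic or $R_{10}$, it splits. It also splits if it is cographic and some interface plane does not sit at a vertex of its graph $G$.*

*Proof.* In the first case, represent the summands in (C2) by unimodular systems and glue them along $\Theta$ using Lemma 1(b). Deleting $\Theta$ does not lower the rank and leaves $M(U)$. By (C1), the glued system is an enlargement of $U$. Since $M(U)$ is simple, each side has too many elements to fit in $\operatorname{span}\Theta$. Both sides therefore span proper subspaces.

In the second case, let the plane be the bond between vertex sets $X$ and $\bar X$. Simplicity gives $G$ minimum degree at least three. An acyclic side with two or more vertices would have two leaves, and hence at least four outgoing edges. An acyclic side with one vertex is excluded by hypothesis. So both sides contain cycles.

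Let $V'$ and $V''$ be spanned by the edges meeting $X$ and $\bar X$, respectively. Pairing with a cycle on the opposite side shows that each is proper. Suppose a chain on the first edge set differs from a chain on the second by a coboundary $d\pi$. Subtracting $d(\pi\mathbf 1_X)$ from the first chain leaves a chain on the bond. Thus $V'\cap V''$ is the given plane. □

Call $U$ *basic* for a list of interface planes if it is graphic, or $R_{10}$, or cographic with the listed planes sitting at distinct vertices.

**Lemma 3** (Center and attached pieces). *Let $R$ be an interface. After enlarging $U$ within $V$, there are subspaces $V_0\supseteq R$ and $V_1,\dots,V_k$, spanned by elements of $U$ and covering $U$, such that:*

*(i) $V/V_0$ is the direct sum of the images of $V_1,\dots,V_k$;*

*(ii) for $i\ge1$, $W_i=V_i\cap V_0$ is an interface and $W_i\subsetneq V_i\subsetneq V$;*

*(iii) $U\cap V_0$ is basic for the planes in the list $R,W_1,\dots,W_k$.*

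*Proof.* Start with $V_0=V$ and $k=0$. Suppose (iii) fails. Then $\dim V_0\ge3$, since smaller systems are graphic. By Lemma 2, one of the following operations applies.

*The center splits into $V'$ and $V''$.* Enlarge the center accordingly. The whole system remains unimodular by repeated use of Lemma 1(b). Each of $R,W_1,\dots,W_k$ lies in $V'$ or $V''$, since two of a plane's three pairs lie on the same side. Say $R\subseteq V'$. Take $V'$ as the new center and keep the pieces with $W_i\subseteq V'$. Add one new piece, the sum of $V''$ and all remaining pieces. It meets $V_0$ in $V''$, so it is proper, and it meets $V'$ in the interface $V'\cap V''$.

*Two planes $W_i,W_l$ coincide.* Replace $V_i,V_l$ by their sum. It meets $V_0$ in $W_i$, so it is proper.

*A plane $W_i$ equals $R$.* Take $R$ as the new center, with two pieces $V_i$ and $V_0+\sum_{l\ne i}V_l$. The second is proper because $V_i\ne W_i$.

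Each operation preserves (i) and (ii). It lowers $\dim V_0$, or keeps $V_0$ and lowers $k$. Hence the process ends. □

An *ordering instance* consists of:

- a unimodular system $U$ with a basis $B\subseteq U$;
- a cell $\Delta\ni0$, with span $R$, and distinct points $u,v\in\Delta$;
- linearly independent *steps* $a_1,\dots,a_n\in U$ with sum $v-u$.

The *positions* of an ordering are the points $u+s$, where $s$ runs through its partial sums, including the empty sum.

For the center we need additional data. Fix $D\subseteq B\cap R$. Fix some interface planes, called *guarded*, with bases $D_i\subseteq B$, where $D$ and the $D_i$ are pairwise disjoint. Fix further interface planes, called *marked*, and assign to each a step lying in it, with different steps for different entries of the list. A point $p$ is *safe* if
$$\text{(S1) }\ \|p\|_B\le1,\qquad \text{(S2) }\ P_{D_i}p\in U\text{ for every guarded plane},\qquad \text{(S3) }\ P_Dp\in P_D\Delta .$$

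**Lemma 4** (Ordering the center). *Suppose $U$ is basic for the list of guarded and marked planes, together with $R$ if it is a plane. Then some ordering has only safe positions. Moreover, it can be chosen so that the two ends of each marked step extend to a three-point cell of safe points, parallel to its marked plane.*

*Proof.* **Graphic case.** Identify the nonzero elements of $U$ with the differences $\chi_r-\chi_s$ of unit vectors along the edges of a connected graph. Then $B$ is a spanning tree and interface planes are triangles. After negating the identification if necessary, $\Delta=\{\chi_r-\chi_s:r\in C\}$ for a fixed vertex $s$ in a clique $C$.

For every vertex $r$, the point $\chi_r-\chi_s$ is safe. Its coordinates record the tree path from $s$ to $r$, which gives (S1). This path meets the two adjacent edges of $D_i$ in a subpath, which gives (S2). If $D$ is nonempty, it is a subtree with vertices in $C$. Its vertex $r^*$ nearest to $r$ satisfies $P_D(\chi_r-\chi_{r^*})=0$, which gives (S3).

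Write $u=\chi_x-\chi_s$ and $v=\chi_y-\chi_s$. The steps form a forest carrying a unit flow from $x$ to $y$, so they form a directed path. Order them along it. All positions have the form $\chi_r-\chi_s$, and the third vertex of a marked triangle supplies the required third point.

**The case $R_{10}$.** There are no interface planes, so $\Delta=\{u,v\}$. The case $n=1$ is trivial. Otherwise the steps and $v-u$ form a circuit $C$ with at most six elements. The ten binary vectors in (C3) sum to zero, so the complement of $C$ is dependent and is not contained in $B$. Thus $B\cup C$ omits an element, and the graphic case applies to the system without it.

**Cographic case: a tree model.** Subdivide each edge of $G$ into four *segments*, each representing the vector of that edge. Call a vertex guarded or marked if such a plane sits at it. Let $o$ be the vertex at which $R$ sits if $R$ is a plane, and the midpoint of the edge spanning $R$ otherwise. These vertices are distinct. Place each step on an end segment of its edge that is not incident with $o$. Place each marked step at its marked vertex.

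Now *open* each edge $e\in B$ at one vertex $r_e$: detach one of its segments from $r_e$, creating a new leaf $r_e'$. Open $e$ at $o$ if $e\in D$, at the corresponding guarded vertex if $e\in D_i$, and at a subdivision vertex other than $o$ otherwise. The result is a tree $T$ with the same segments. Marked vertices still have degree three.

For a function $\pi$ on the vertices of $T$, put
$$[\pi]=\sum_{\text{segments }rs}\bigl(\pi(s)-\pi(r)\bigr)\,[r\to s].$$
Functions that come from the unopened graph have class zero. Subtracting the one that agrees with $\pi$ away from the new leaves gives
$$[\pi]=-\sum_{e\in B}\bigl(\pi(r_e')-\pi(r_e)\bigr)f_e, \tag{2}$$
where $f_e=\pm e$ is the vector of the detached segment, directed away from $r'_e$.

Call $\pi$ *binary* if its values lie in $\{0,1\}$. For binary $\pi$, both $[\pi]$ and $-[\pi]$ satisfy (S1) and (S2). For (S2), note that the two coefficients in (2) at a guarded vertex cannot have opposite signs, and the two outgoing vectors sum to an element of $U$.

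**Growing a subtree.** Let $\kappa$ be a binary function on $T$ whose coboundary $d\kappa$ contains each step on its segment. We specify $\kappa$ below. For a subtree $S$, let $\pi_S(r)$ be the value of $\kappa$ at the vertex of $S$ nearest to $r$. Then $\pi_S$ is binary, and $[\pi_S]$ is the sum of the terms of $d\kappa$ on $S$.

A *growth* starts at an unmarked vertex and adds one adjacent segment at a time. We impose one rule. On reaching a marked vertex by a segment other than the one carrying its marked step, the growth adds that segment next. The forced segment ends at a subdivision vertex, so forced moves never conflict.

Consider the addition of the marked step at a vertex $\mu$. Let $F,F'$ be the two components of $T-\mu$ that do not contain the starting vertex. By the rule, $\pi_S$ is constant on $F\cup F'$ just before this addition. Define a binary *auxiliary function* from this $\pi_S$ as follows.

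- If the step enters $\mu$, it switches the value on both components. The auxiliary function switches just one, which we may choose.
- If the step leaves $\mu$, it switches the value on one component. The auxiliary function switches both.

The value at $\mu$ does not affect the class, since its three outgoing vectors sum to zero. If $f,f'$ are the vectors from $\mu$ into $F,F'$, the three classes differ by $\pm f,\pm f',\pm(f+f')$. They therefore form a cell parallel to the marked plane. It remains to choose growths for which (S3) holds at all positions and auxiliary points.

**Subcase $|D|\le1$.** Write $\Delta=\{0,\alpha,\beta\}$ with $\alpha,\beta\neq0$, $u\in\{0,\alpha\}$ and $v\in\{0,\beta\}$. If $R$ is a line, take $\alpha=\beta$. After negating the identification if necessary, $\alpha=[g]$ and $\beta=-[h]$ for distinct segments $g,h$ directed away from $o$.

The vector $u-v$ is represented by $g$, by $h$, or, if $u,v\ne0$, by the third segment directed into $o$. That segment and the steps form a minimal dependence, hence an oriented bond $d\kappa$ of the subdivided graph, with $\kappa$ binary. In the third situation, change $\kappa(o)$ from $1$ to $0$. In all situations we now have $\kappa(o)=0$, and $d\kappa$ consists of the steps, $g$ if $u\ne0$, and $h$ if $v\ne0$. Regard $\kappa$ as a function on $T$. Then $[\kappa]=0$.

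Let $T_1$ be the component of $T-h$ containing $g$. Let $T_2$ consist of $h$ and the other component. Let $o_g,o_h$ be the copies of $o$ on $g,h$. Grow $T_1$ from $o_g$, starting with $g$. Separately, grow $T_2$ from the vertex it shares with $T_1$, starting with $h$. Neither $g$ nor $h$ meets a marked vertex, so both growths can obey the rule.

Take the steps of the first growth in order, followed by those of the second in reverse order. The positions are $[\pi_S]$ with $g\in S\subseteq T_1$, and $[\kappa]-[\pi_S]=-[\pi_S]$ with $h\in S\subseteq T_2$. Every position and auxiliary point therefore has one of two forms, with $\pi$ binary:

- $[\pi]$, where $\pi(o_g)=0$, and $\pi$ vanishes on $T_2$ if $o_g=o_h$;
- $-[\pi]$, where $\pi(o_h)=0$, and $\pi$ vanishes on $T_1$ if $o_g=o_h$.

The point $\alpha$ has the first form, with $\pi$ the indicator of the component of $T-g$ not containing $o_g$. Likewise $\beta$ has the second form.

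If $D=\emptyset$, (S3) is vacuous. If $|D|=1$, then by (2) the $D$-coordinate $\varphi$ is, up to sign, the difference of $\pi$ at the two copies of $o$. We claim that for one choice of sign, $\varphi\in\{0,1\}$ on both forms. If $o_g\ne o_h$, take $\varphi([\pi])=\pi(o_h)-\pi(o_g)$. If $o_g=o_h$, the other copy lies in $T_1$ or in $T_2$. Then $\varphi$ vanishes on one form, and a choice of sign gives values in $\{0,1\}$ on the other. Since $\varphi$ does not vanish on $R$, it follows that $\varphi(\Delta)=\{0,1\}$. This proves (S3).

**Subcase $|D|=2$.** Now $R=\operatorname{span}D$, and $o$ has become three leaves $\ell_1,\ell_2,\ell_3$ with outgoing vectors $f_1,f_2,f_3$. Put $w=v-u$. A point $u+s$ is safe exactly when $s$ satisfies (S2), its coordinates outside $D$ have magnitude at most one, and $P_Ds\in\Delta-u$.

Exactly two three-point cells in $R$ contain $0$ and $w$, and $s\mapsto w-s$ exchanges them. Reversing an ordering applies this map to its partial sums and auxiliary points, and preserves the other requirements. So it suffices to keep $P_Ds$ in either one of the two cells.

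Choose labels and the sign of the identification so that $w=-f_1$. The steps and the segment $f_1$ form an oriented bond $d\kappa$ with $\kappa(o)=0$. Pass to $T$ and change $\kappa(\ell_1)$ to $1$. Then $d\kappa$ consists of the steps alone, and $\kappa(\ell_2)=\kappa(\ell_3)=0$. Since $f_1+f_2+f_3=0$, equation (2) gives
$$P_D[\pi]=-\sum_{j=1}^3\pi(\ell_j)f_j .$$
Thus $P_D[\pi]$ lies in the cell $\{0,w,f_3\}$ whenever the triple $\pi(\ell_1)\pi(\ell_2)\pi(\ell_3)$ is $000$, $100$, $110$ or $111$.

Let $q$ be the vertex where the three paths between these leaves meet. If $q$ is marked, exchange $\ell_2$ and $\ell_3$ if necessary so that its marked step is not on the leg toward $\ell_2$. Grow the three legs as shown below, inserting forced segments as required, and then grow the rest of $T$. The table lists the triples that can occur on each leg.

| | First leg | Second leg | Third leg |
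|---|---|---|---|
| $\kappa(q)=0$ | $\ell_3\to q$: $000,\ 110$ | $q\to\ell_1$: $000,\ 100$ | $q\to\ell_2$: $100,\ 110$ |
| $\kappa(q)=1$ | $\ell_1\to q$: $100,\ 111$ | $q\to\ell_3$: $111,\ 110$ | $q\to\ell_2$: $110,\ 100$ |

Segments off the legs do not change the triple. At a marked vertex other than $q$, at most one of $F,F'$ contains any $\ell_j$. Its auxiliary function therefore either leaves the triple unchanged or gives the other triple listed for the current leg.

At $q$, the marked step ends the first leg or begins the second, so the growth rule is obeyed. The four possibilities are as follows.

| | Marked step | Change of triple | Auxiliary triple |
|---|---|---|---|
| $\kappa(q)=0$ | enters $q$ | $110\to000$ | $100$ |
| $\kappa(q)=0$ | leaves $q$ | $000\to100$ | $110$ |
| $\kappa(q)=1$ | enters $q$ | $100\to111$ | $110$ |
| $\kappa(q)=1$ | leaves $q$ | $111\to110$ | $100$ |

All these triples are allowed. Ordering the steps by this growth, with partial sums $[\pi_S]$, completes the proof. □

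**Proposition 1** (Ordering with a prescribed cell). *Every ordering instance has an ordering whose positions $z$ satisfy*
$$\|z\|_B\le1\qquad\text{and}\qquad P_Dz\in P_D\Delta,\quad\text{where }D=B\cap R. \tag{3}$$

*Proof.* We use induction on $\dim V$. Apply Lemma 3. If $k=0$, which we may take to be the case when $\dim V\le2$, Lemma 4 gives the result.

**Bases for the pieces.** Put $B_0=B\cap V_0$ and $B_i=(B\cap V_i)\setminus V_0$ for $i\ge1$. These sets partition $B$. Write $P_i=P_{B_i}$ and $Q_i=I-P_i$. For $i\ge1$, let
$$V^{-i}=V_0+\sum_{l\ne i}V_l,\qquad Y_i=W_i\cap\operatorname{span}B_i,\qquad Z_i=W_i\cap\operatorname{span}(B\setminus B_i).$$
We have $V_i\cap V^{-i}=W_i$, $B_i\subseteq V_i$ and $B\setminus B_i\subseteq V^{-i}$. Hence $P_i$ maps $V^{-i}$ into $Y_i$, and $Q_i$ maps $V_i$ into $Z_i$.

By Lemma 1(a), $Y_i$ and $Z_i$ have bases $D_i,E_i\subseteq U$. Then $B_0\cup\bigcup_iD_i$ is a basis of $V_0$, and $B_i\cup E_i$ is a basis of $V_i$. On $V_0$, projection onto $D_i$ equals $P_i$. On $V_i$, projection onto $E_i$ equals $Q_i$. The elements of $B_i\cup E_i$ in $W_i$ are exactly $E_i$.

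**Collapsing the steps in a piece.** Let $J_i$ index the steps in $V_i\setminus V_0$. If $J_i\ne\emptyset$, put $w_i=\sum_{j\in J_i}a_j$. This vector is nonzero. It lies in $V_i$, and it equals $v-u$ minus the other steps, so it lies in $W_i$.

We claim that $w_i\in U$. Up to scaling, the only dependence among $a_1,\dots,a_n,u-v$ is their sum. So the span of the steps indexed by $J_i$ and the span of the remaining vectors intersect exactly in $\mathbb Rw_i$. At least one of these spans meets $W_i$ exactly in that line. By Lemma 1(a), some $\lambda w_i$ with $\lambda\ne0$ belongs to $U$. Its coordinates in a basis extending the steps show that $\lambda=\pm1$, proving the claim.

**Ordering the center.** The steps in $V_0$ and the vectors $w_i$ are independent and sum to $v-u$. Apply Lemma 4 to them, with the basis of $V_0$ above and with $D\subseteq B_0$. Guard each plane $W_i$ with $Y_i=W_i$. Mark each other plane $W_i$ with $J_i\ne\emptyset$, using the step $w_i$.

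Every safe point $p$ has $P_ip\in U$ for all $i\ge1$. This follows from (S2) if $\dim Y_i=2$, and from (S1) otherwise. Hence safe points satisfy (3) for the original basis.

**Expanding a step.** Suppose $w_i$ starts at position $p$. We construct a cell $\Delta_i\ni0$ spanning $W_i$, and points $u_i,v_i\in\Delta_i$ with $v_i-u_i=w_i$, such that
$$P_iu_i=P_ip,\qquad\text{and for each }y\in\Delta_i\text{ there is a safe }p'\text{ with }Q_i(p-u_i+y)=Q_ip'. \tag{4}$$

If $Y_i=W_i$, take $u_i=P_ip$ and $v_i=P_i(p+w_i)=u_i+w_i$. Both lie in $U$, so $\{0,u_i,v_i\}$ is a cell. Extend it, if necessary, to a cell $\Delta_i$ spanning $W_i$. Since $Q_i$ vanishes on $W_i$, (4) holds with $p'=p$.

Suppose $Y_i\ne W_i$. Lemma 4 gives a cell $\Gamma$ that spans $W_i$ and contains $0$ and $w_i$, such that all points of $p+\Gamma$ are safe. When $W_i$ is a line, this is simply $\Gamma=\{0,w_i\}$.

Some $e\in\Gamma$ satisfies $P_i(p+e)=0$. This is clear if $Y_i=\{0\}$. Otherwise $D_i=\{d\}$, and $P_i(p+\Gamma)\subseteq\{0,\pm d\}$. This image has at least two points, because $\Gamma$ spans a space containing $Y_i$. It cannot contain both $d$ and $-d$, because differences of points of $\Gamma$ lie in $U$ and have $d$-coordinate at most one in magnitude. So it contains $0$.

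Set $\Delta_i=\Gamma-e$, $u_i=-e$ and $v_i=w_i-e$. Then $P_iu_i=P_ip$ and $p-u_i+\Delta_i=p+\Gamma$, which gives (4).

Now apply the induction hypothesis in the proper subspace $V_i$, with basis $B_i\cup E_i$, cell $\Delta_i$, endpoints $u_i,v_i$, and the steps indexed by $J_i$. Each resulting position $z$ satisfies $\|P_iz\|_B\le1$ and $Q_iz=Q_iy$ for some $y\in\Delta_i$.

Substitute this ordering for $w_i$. The corresponding position in the full instance is $p-u_i+z$. By (4), its coordinates on $B_i$ are those of $P_iz$. All its other coordinates, including those on $D$, agree with those of a safe point. It therefore satisfies (3). Expanding every $w_i$ proves the proposition. □

### A.3 PROOF OF THEOREM 1

Let $U$ consist of $0$ and the signed columns of $[\mathbf A\ \mathbf I]$, and let $B$ be the standard basis.

Choose a nonzero nonnegative dependence among the terms with minimal support. It is a minimal dependence, since otherwise we could move along a second dependence until a coefficient vanished. Its coefficients are therefore equal, and its terms sum to zero. Removing them and repeating partitions the sequence into minimally dependent zero-sum sequences.

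A part with one term consists of the zero vector. For any other part $a_0,\dots,a_r$, with any choice of $a_0$, apply Proposition 1 with $\Delta=\{0,a_0\}$, $u=a_0$, $v=0$ and steps $a_1,\dots,a_r$. This orders the part with $a_0$ first and all partial sums in $\{-1,0,1\}^m$. Concatenate the parts, beginning with the one that contains the prescribed first term.

For the running time, the partition can be found by linear programming. A unimodular system of dimension at most $m$ has at most $m^2+m+1$ elements (Heller, 1957), all with coordinates in $\{0,\pm1\}$. The graphs, sums and unimodular representations in (C1) and (C2) can be found in polynomial time (Schrijver, 1986, Chapter 20; Truemper, 1990). Lemma 3 uses polynomially many operations, and the constructions in Lemma 4 are explicit. The recursion has depth at most $m$. Calls at the same depth use disjoint nonempty sets of steps, so there are at most $mn$ calls. □

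### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* For each coordinate $j$, list $|y_j-x_j|$ copies of column $j$, with the sign of $y_j-x_j$. Put $\mathbf d=\mathbf A(\mathbf y-\mathbf x)$. For each row $l$, append $|d_l|$ slack terms $-\operatorname{sign}(d_l)\mathbf e_l$. This is a zero-sum sequence of signed columns of the TU matrix $[\mathbf A\ \mathbf I]$.

Every ordering of it defines a shortest path from $\mathbf x$ to $\mathbf y$, by ignoring the slack terms. A partial sum equals $\mathbf A(\mathbf z-\mathbf x)-\mathbf s$, where $\mathbf z$ is the current point and $\mathbf s$ lies coordinatewise between $\mathbf 0$ and $\mathbf d$. Theorem 1 therefore gives (a).

For (b), assume $\boldsymbol\omega^\top\mathbf y\le\boldsymbol\omega^\top\mathbf x$; otherwise exchange the endpoints and reverse the resulting path. Give each term the change it causes in $\boldsymbol\omega^\top\mathbf z$ as its weight, with weight zero for slack terms. Let $S_0=0,S_1,\dots,S_n$ be the partial weights in the order from (a), so $S_n\le0$.

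Rotate the order to begin just after an index $k$ maximizing $S_k$. The new partial weights are $S_j-S_k$ or $S_n-S_k+S_j$, and all are nonpositive. Each new partial vector sum is a difference of two old ones, so its entries lie in $[-2,2]$. This gives (b). □

*Proof of Corollary 1.* For (a), apply Theorem 2(a) to a feasible decision $\mathbf x$ and a best response $\mathbf y$. The path is binary, has at most $K_i$ steps, and satisfies $\mathbf A_i\mathbf z\le\mathbf b_i+\mathbf 1$.

For (b), suppose $\mathbf x$ is not a best response. Partition the zero-sum sequence from the proof of Theorem 2 into minimally dependent zero-sum parts. Performing only the flips in one part gives a binary point $\mathbf y'$ with $\mathbf A_i\mathbf y'$ between $\mathbf A_i\mathbf x$ and $\mathbf A_i\mathbf y$. This point is feasible. The cost changes of the parts add up to a negative number, so one part improves the cost. By minimal dependence, it contains at most $1+\operatorname{rank}\mathbf A_i$ flips. Apply Theorem 2(a) to $\mathbf x$ and $\mathbf y'$.

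For (c), each move strictly lowers $\Phi$, so the sequence is finite. If an agent could gain more than $\delta$ at the last profile, part (a) would supply another move. □
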